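# Tiered Forecasting for Online Gambling: Optimal Regret at Every Level of the Sum-of-Squares Hierarchy

Claude

*Autonomous unpublished manuscript*

## Abstract

In online gambling, a learner predicts $T$ matches between $n$ teams and competes with the best ranking in hindsight. The optimal regret has order $\sqrt{nT\log n}$, but the methods known to attain it take exponential time. Efficient methods compete with a semidefinite relaxation of the rankings and lose a factor of at least $\sqrt{\log n}$. We determine how much stronger the relaxation must be to remove this factor. For every $2\le d\le n$ and $T\ge n^{1+\delta}$, the minimax regret against level $d$ of the sum-of-squares hierarchy is
$$\Theta_\delta\Big(\sqrt{nT}\,\big(\sqrt{\log n}+\log(n/d)\big)\Big).$$
The lower bound needs no complexity assumption. The upper bound comes from an explicit forecaster with running time $n^{O(d)}$. In time $2^{o(n)}$ it achieves regret $(1+o(1))\sqrt{nT\ln(n)/2}$, which we prove is optimal including the constant.

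## 1 Introduction

We consider *online gambling*, the problem of predicting pairwise comparisons without statistical assumptions. In each round two of $n$ teams meet, and the learner predicts the winner. Its mistakes are compared with those of the best fixed ranking. Exponential weights over all $n!$ rankings has regret $O(\sqrt{nT\log n})$, and this order is optimal (Kleinberg et al., 2010). However, the fastest implementation we know, a dynamic program over subsets, takes $2^n\operatorname{poly}(n)$ time per round. Kleinberg et al. (2010) and Abernethy (2010) asked whether such a guarantee can be obtained efficiently.

Hazan et al. (2012) answered this up to logarithmic factors. They replaced the rankings by a semidefinite relaxation and obtained regret $O(\sqrt{nT\log^3 n})$ in polynomial time. The log-determinant regularizer (Christiano, 2014; Moridomi et al., 2018) improves this to $O(\sqrt{nT}\log n)$. A gap of $\sqrt{\log n}$ remains. It arises because the triangular matrix of a ranking has factorization norm $\Theta(\log n)$.

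The standard way to tighten a semidefinite relaxation is the sum-of-squares, or Lasserre, hierarchy, which Rakhlin and Sridharan (2015) applied to online prediction. To our knowledge, it was open whether any level below $\Omega(n)$ closes the gap, and also whether a constant level already does. Related results do not decide this. Awasthi et al. (2015) prove conditional hardness of online local learning with general pairwise payoffs. Charikar et al. (2007) and Guruswami et al. (2008) study the offline maximum acyclic subgraph problem. Yu (2026) and Arvanitakis et al. (2026) study the refutation of random ordering constraints.

We answer the question for all levels at once. Our contributions are:

1. We introduce the **tiered forecaster**, which uses a matrix factorization for teams that are far apart in rank and enumeration for teams that are close. It attains **optimal regret in subexponential time**.
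2. We determine the **leading constant of the minimax regret**, and show that the forecaster attains it, still in subexponential time.
3. We prove a **matching, unconditional lower bound for every level of the hierarchy**. Level $d$ permits the optimal order of regret if and only if $d\ge n/2^{O(\sqrt{\log n})}$. Even level $n^{0.99}$ improves on the basic relaxation by at most a constant factor.

The third result applies to every learner whose guarantee extends to the relaxation, as those of the efficient methods above do. It is not a running-time lower bound for arbitrary algorithms.

## 2 Background

In round $t=1,\dots,T$, the learner receives teams $i_t\ne j_t$ in $[n]$ and predicts $\hat y_t\in[-1,1]$. It then observes $y_t\in\{\pm1\}$ and loses $(1-\hat y_ty_t)/2$, the error probability of a random guess with mean $\hat y_t$. A *ranking* is a permutation $\sigma\in\mathfrak S_n$. It predicts $M_\sigma(i,j)=\operatorname{sign}(\sigma(i)-\sigma(j))$. The regret against a set $\mathcal M\subseteq[-1,1]^{n\times n}$ is
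$$\operatorname{Reg}(\mathcal M)=\sup_{M\in\mathcal M}\ \frac12\sum_{t=1}^T y_t\big(M(i_t,j_t)-\hat y_t\big).$$

A function on $\mathfrak S_n$ has *degree at most $d$* if it is a linear combination of products of at most $d$ indicators $\mathbf 1[\sigma(i)=r]$.

**Definition 1 (Pseudo-rankings).** A *level-$d$ pseudo-ranking* is a linear functional $\tilde{\mathbb E}$ on the real functions on $\mathfrak S_n$ such that $\tilde{\mathbb E}[1]=1$ and $\tilde{\mathbb E}[p^2]\ge0$ for every $p$ of degree at most $d$. We write $\mathcal M_d$ for the set of resulting matrices $\tilde{\mathbb E}[M_\sigma]$. The *minimax regret at level $d$* is
$$R_d(n,T)=\inf_{\text{learners}}\ \sup_{\text{sequences}}\ \mathbb E\operatorname{Reg}(\mathcal M_d),$$
where learners may be randomized and computationally unbounded.

We assume $2\le d\le n$ throughout. For $i\ne j$, the functions $(1\pm M_\sigma(i,j))/2$ have degree at most two and equal their own squares, so all entries of matrices in $\mathcal M_d$ lie in $[-1,1]$. The sets $\mathcal M_d$ shrink as $d$ grows, and $\mathcal M_n$ is the convex hull of the rankings. Hence $R_n$ is the usual minimax regret of online gambling, and $R_d\ge R_n$.

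The quantity $R_d$ also limits what can be proved about a learner. Suppose that, for each sequence, the difference between a claimed bound and the regret against $\sigma$ is a sum of squares of degree-$d$ functions of $\sigma$. Applying $\tilde{\mathbb E}$ shows that the bound holds against $\mathcal M_d$. It is therefore at least $R_d$, whatever regularizer or update rule is used.

We need two known facts about the $K\times K$ matrix $A_{ab}=\mathbf 1[a\ge b]$.

- **Square root.** We have $A=C^2$, where $C$ is lower triangular Toeplitz with first column $r_j=4^{-j}\binom{2j}{j}$, $0\le j<K$. Moreover $\sum_{j<K}r_j^2\le1+\ln K$. See Fichtenberger et al. (2023), or Kalinin and Lampert (2024, Theorem 1 and Lemma 7 with $\alpha=1$, $\beta=0$).
- **Singular values.** The $j$-th largest singular value of $A$ is (see, e.g., Matoušek et al., 2020)
$$\operatorname{sv}_j(A)=\Big(2\sin\frac{(2j-1)\pi}{4K+2}\Big)^{-1}\ \ge\ \frac K{\pi j}.\tag{1}$$

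## 3 The Tiered Forecaster

Cut the ranks into consecutive *tiers* of size $d$. Comparisons between tiers form a triangular pattern of order $\lceil n/d\rceil$, so their factorization norm is only $O(1+\log(n/d))$. Comparisons within a tier are described by a short list of teams.

A *list* $\ell$ is a sequence of between $1$ and $d$ distinct teams. If it contains both $i$ and $j$, let $M_\ell(i,j)$ be the sign of the position of $i$ minus the position of $j$. Otherwise let $M_\ell(i,j)=0$. Put $\gamma=2(1+\ln\lceil n/d\rceil)$.

**Lemma 1 (Tiered decomposition).** *Every $M\in\mathcal M_d$ can be written as*
$$M(i,j)=\gamma\,G_{i,n+j}+\sum_\ell u_\ell M_\ell(i,j),\tag{2}$$
*where $G\in\mathbb R^{2n\times2n}$ is positive semidefinite with diagonal entries at most $1$, and the weights $u_\ell\ge0$ satisfy $\sum_{\ell\ni i}u_\ell=1$ for every team $i$.*

*Proof sketch.* We decompose $M_\sigma$, using the square root of $A$ for the first term, and apply $\tilde{\mathbb E}$. See Appendix A.1. ∎

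The forecaster learns the two terms of (2) side by side. For the first it uses log-determinant updates (Davis et al., 2007; Christiano, 2014). For the second it uses unnormalized exponentiated gradient (Kivinen and Warmuth, 1997). Adding the predictions of two learners is also a known device (Cutkosky, 2019).

> **Algorithm 1: Tiered forecaster**
>
> **Input:** $n$, level $d$, horizon $T\ge n$.
>
> Set $L=n\ln(en)$, $\eta_1=\frac18\sqrt{n/T}$ and $\eta_2=\big(\frac13+\sqrt{T/(2L)}\big)^{-1}$.
>
> Initialize $\Sigma=2I_{2n}$, and $w_\ell=n^{-|\ell|}$ for every list $\ell$.
>
> In each round, receive $(i,j)$, put $a=i$ and $b=n+j$, and do the following.
>
> 1. For $c=a$ and then $c=b$: if $\Sigma_{cc}>2$, add $(\frac12-\frac1{\Sigma_{cc}})e_ce_c^\top$ to $\Sigma^{-1}$.
> 2. Let $s$ be the total weight of the lists containing both $i$ and $j$. If $s>1$, divide their weights by $s$.
> 3. Compute $p=\gamma\Sigma_{ab}+\sum_\ell w_\ell M_\ell(i,j)$. Predict $p$ clipped to $[-1,1]$.
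> 4. Observe $y$. Set $z=y$ if $yp\le1$, and $z=0$ otherwise.
> 5. Subtract $\eta_1z(e_ae_b^\top+e_be_a^\top)$ from $\Sigma^{-1}$. Multiply each $w_\ell$ by $\exp(\eta_2zM_\ell(i,j))$.

### 3.1 Efficiency

**Lemma 2.** *Algorithm 1 uses $O(d\,n^d)$ arithmetic operations per round.*

*Proof.* There are at most $2n^d$ lists, and each is processed in $O(d)$ operations. The changes to $\Sigma^{-1}$ have constant rank, so $\Sigma$ can be maintained in $O(n^2)$ operations. ∎

In particular, the algorithm never solves a semidefinite program.

### 3.2 Regret – Rankings

**Theorem 1 (Regret of the tiered forecaster).** *On every sequence of length $T\ge n$, Algorithm 1 satisfies*
$$\operatorname{Reg}(\mathcal M_d)\le\sqrt{\frac{nT\ln(en)}2}+7\big(1+\ln\lceil n/d\rceil\big)\sqrt{nT}+\frac{n\ln(en)}6 .$$
*The same bound therefore holds against all rankings.*

*Proof sketch.* Steps 1 and 2 are Bregman projections onto constraints that the comparator satisfies. They keep the second-order cost of each round bounded by a constant, although the comparator uses many lists at once. See Appendix A.2. ∎

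The first term cannot be improved, even with unlimited computation.

**Theorem 2 (Minimax regret).** *If $n\to\infty$ and $T/(n\ln n)\to\infty$, then*
$$R_n(n,T)=(1+o(1))\sqrt{nT\ln(n)/2}.$$

*Proof sketch.* Almost every team is located among a few reference teams by a noisy binary search that always queries the posterior median (Horstein, 1963). The outcomes are fair coins for the learner, but they correlate with the hidden ranking. See Appendix A.3. ∎

**Corollary 1.** *With $d=\lceil ne^{-\sqrt{\ln n}}\rceil$, Algorithm 1 has regret $O(\sqrt{nT\log n})$ for all $T\ge n\ln n$, using $\exp(n/2^{\Omega(\sqrt{\log n})})$ operations per round. With $d=\lceil ne^{-(\ln n)^{1/3}}\rceil$, it uses $2^{o(n)}$ operations per round and has regret at most $(1+o(1))R_n(n,T)$ in the regime of Theorem 2.*

*Proof.* Substitute these values into Lemma 2 and Theorem 1. ∎

**Discussion.** The choice $d=2$ recovers the best known polynomial-time rate, $O(\sqrt{nT}\log n)$, with $O(n^2)$ operations per round. Increasing $d$ reduces only the second term of Theorem 1, so this term measures the cost of the relaxation. We show next that it has the right order for every $d$.

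### 3.3 Regret – Pseudo-Rankings

The main step is that pseudo-rankings can fit arbitrary signs on many pairs, with a margin larger by a logarithmic factor than mixtures of rankings allow.

**Theorem 3 (Shattering).** *Let $K\ge9$ be an integer and let $n\ge dK^{74}$. There are a set $E$ of pairs of teams and a number $g$ with*
$$\frac{nK^2}4\le|E|\le\frac{nK^2}2,\qquad g\ge\frac{\ln K}{19K},$$
*such that for every $s\in\{\pm1\}^E$, some $M\in\mathcal M_d$ satisfies $M(e)=1/K+g\,s_e$ for all $e\in E$.*

*Proof sketch.* We give each of about $n/2$ teams $K^2$ opponents. The opponents' tiers are biased, relative to the team's own tier, by the polar factor of a centered version of $A$. By (1), this gives margin $g$. Because the polar factor is an isometry, the correlations it creates among the opponents can be cancelled exactly. The opponents' tiers are then pairwise independent, and such local distributions can be combined along an expander into a pseudo-ranking. See Appendices A.4 and A.5. ∎

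**Theorem 4 (Regret at every level).** *If $K\ge9$ is an integer, $n\ge dK^{74}$ and $T\ge nK^2$, then*
$$R_d(n,T)\ge\frac{\sqrt{nT}\,\ln K}{152}.\tag{3}$$
*Consequently, for every $\delta>0$, all sufficiently large $n$, all $T\ge n^{1+\delta}$ and all $2\le d\le n$,*
$$R_d(n,T)=\Theta_\delta\Big(\sqrt{nT}\,\big(\sqrt{\ln n}+\ln(n/d)\big)\Big).\tag{4}$$

*Proof sketch.* Play the pairs of Theorem 3 equally often with random outcomes, and combine the resulting bound with Theorems 1 and 2. See Appendix A.6. ∎

Theorem 3 also has an offline consequence. For a directed graph, the *advantage* of an ordering is its number of forward arcs minus its number of backward arcs.

**Corollary 2.** *For all $2\le d\le n$, there is a directed graph on $n$ vertices whose maximum advantage over $\mathcal M_d$ is $\Omega(\log(n/d))$ times its maximum advantage over orderings.*

*Proof sketch.* Orient the pairs of Theorem 3 at random. See Appendix A.7. ∎

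**Discussion.** Theorems 1 to 4 show the following.

1. Algorithm 1 is optimal, up to a constant factor, against every level of the hierarchy.
2. For every fixed $\varepsilon>0$, all levels up to $n^{1-\varepsilon}$ have regret $\Theta(\sqrt{nT}\log n)$. Neither a better regularizer nor valid inequalities with low-degree proofs, such as transitivity, can close the gap.
3. We have $R_d=O(R_n)$ exactly when $\log(n/d)=O(\sqrt{\log n})$, so the level in the first part of Corollary 1 is necessary up to the constant in the exponent.

In addition, Corollary 2 shows that the integrality gap at level $n^{1-\varepsilon}$ is no smaller in order than the $O(\log n)$ approximation factor of Charikar et al. (2007).

## 4 Conclusion and Discussion

We determined the regret of online gambling at every level of the sum-of-squares hierarchy. Optimal regret, including its leading constant, is attainable in subexponential time. Attaining even its order through the hierarchy requires level $n^{1-o(1)}$.

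Two questions remain. First, our bounds need not match for short horizons $T=n^{1+o(1)}$ when $d$ is small. Second, Theorem 4 does not exclude an efficient learner that competes with rankings but not with pseudo-rankings. Exponential weights runs in polynomial space, so excluding all such learners unconditionally would separate P from PSPACE.

## Appendix A: Complete Proofs

### A.1 Proof of Lemma 1

Let $K=\lceil n/d\rceil$ and $\tau(i)=\lceil\sigma(i)/d\rceil$. For $a\in[K]$, let $\ell_a(\sigma)$ list the teams of tier $a$ by increasing rank. Then
$$M_\sigma(i,j)=\operatorname{sign}(\tau(i)-\tau(j))+\sum_{a=1}^KM_{\ell_a(\sigma)}(i,j).\tag{5}$$

Define $u_\ell=\sum_a\tilde{\mathbb E}\,\mathbf 1[\ell_a(\sigma)=\ell]$. Each of these indicators has degree at most $d$ and equals its square, so $u_\ell\ge0$. Every team lies in exactly one tier, so $\sum_{\ell\ni i}u_\ell=1$.

For the first term of (5), take $A=C^2$ of order $K$ and put
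$$\xi_a=(C^\top e_a,\ Ce_a),\qquad \zeta_b=(Ce_b,\ -C^\top e_b).$$
Then $\langle\xi_a,\zeta_b\rangle=A_{ab}-A_{ba}=\operatorname{sign}(a-b)$, and all these vectors have squared norm at most $\gamma$.

Let $\psi_i=\xi_{\tau(i)}$ and $\psi_{n+j}=\zeta_{\tau(j)}$, and define $G_{kl}=\tilde{\mathbb E}\langle\psi_k,\psi_l\rangle/\gamma$. The coordinates of $\psi_k$ have degree at most one, so $G$ is positive semidefinite. The numbers $\tilde{\mathbb E}\,\mathbf 1[\tau(i)=a]$ form a probability distribution over $a$, so $G_{kk}\le1$. Applying $\tilde{\mathbb E}$ to (5) gives (2). ∎

### A.2 Proof of Theorem 1

Fix $M\in\mathcal M_d$ and its decomposition (2). In every round,
$$y\,(M(i,j)-\hat y)\le z\,(M(i,j)-p).\tag{6}$$
Indeed, if $yp>1$, then $y\hat y=1$, so the left side is nonpositive and $z=0$. If $yp\le1$, then $z=y$ and $y\hat y\ge yp$. We bound the contributions of the two terms of (2) to the right side separately.

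**Between tiers.** Let $U=I+G$, so that $U\succeq I$ and $U_{cc}\le2$. Consider
$$\Phi=\operatorname{tr}(U\Sigma^{-1})-\ln\det(U\Sigma^{-1})-2n .$$
This is nonnegative whenever $\Sigma$ is positive definite, and initially it is at most $2n\ln2$.

A modification in Step 1, with $v=\Sigma_{cc}>2$, changes $\Phi$ by
$$\Big(\frac12-\frac1v\Big)U_{cc}-\ln\frac v2\le1-\frac2v-\ln\frac v2\le0 .$$
It sets $\Sigma_{cc}$ to $2$ and decreases $\Sigma$ in the semidefinite order. Hence $\Sigma_{aa},\Sigma_{bb}\le2$ in Step 3.

The matrix $\Sigma^{1/2}(e_ae_b^\top+e_be_a^\top)\Sigma^{1/2}$ has the two nonzero eigenvalues $\lambda_\pm=\Sigma_{ab}\pm\sqrt{\Sigma_{aa}\Sigma_{bb}}$. They satisfy $\lambda_+^2+\lambda_-^2\le16$. Since $\eta_1\le1/8$, we have $|\eta_1z\lambda_\pm|\le1/2$, so Step 5 preserves positive definiteness. Using $-\ln(1-x)\le x+x^2$ for $|x|\le1/2$, that step changes $\Phi$ by
$$-2\eta_1zU_{ab}-\sum_\pm\ln(1-\eta_1z\lambda_\pm)\le-2\eta_1z(G_{ab}-\Sigma_{ab})+16\eta_1^2 .$$
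Summing over the rounds gives
$$\sum_tz\,(G_{ab}-\Sigma_{ab})\le\frac{n\ln2}{\eta_1}+8\eta_1T\le7\sqrt{nT}.\tag{7}$$

**Within tiers.** Consider $\Psi=\sum_\ell\big(u_\ell\ln(u_\ell/w_\ell)-u_\ell+w_\ell\big)\ge0$. Lemma 1 gives $u_\ell\le1$ and $\sum_\ell|\ell|u_\ell=n$. The initial weights sum to at most $d$. Thus initially $\Psi\le n\ln n+d\le L$.

The lists containing both $i$ and $j$ have total $u$-weight at most $1$. A rescaling in Step 2 therefore changes $\Psi$ by at most $\ln s+1-s\le0$. After Step 2 their total $w$-weight is at most $1$. Hence Step 5 changes $\Psi$ by at most
$$-\eta_2z\sum_\ell(u_\ell-w_\ell)M_\ell(i,j)+(e^{\eta_2}-1-\eta_2).$$
For $0<\eta<3$ we have $e^\eta-1-\eta\le\eta^2/(2(1-\eta/3))$. Summing over the rounds gives
$$\sum_tz\sum_\ell(u_\ell-w_\ell)M_\ell(i,j)\le\frac L{\eta_2}+\frac{T}{2(1/\eta_2-1/3)}=\sqrt{2LT}+\frac L3.\tag{8}$$

Multiply (7) by $\gamma$, add (8), apply (6) and divide by two. ∎

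### A.3 Proof of Theorem 2

The upper bound is Theorem 1 with $d=n$. For the lower bound, fix $\beta\in(0,1/3)$ and set
$$m=\lfloor n/\ln n\rfloor,\qquad t_0=\Big\lfloor \frac T{n-m}\Big\rfloor,\qquad \varepsilon=\sqrt{\frac{2(1-3\beta)\ln m}{t_0}} .$$
By assumption, $t_0\to\infty$ and $\varepsilon\to0$. Place $m$ reference teams at positions $1/m,2/m,\dots,1$. Give every other team an independent uniform position in $[0,1]$, and let $\sigma$ order the teams by position.

Each non-reference team plays $t_0$ consecutive rounds. Let $\theta$ be its position and let $f_0=1$ be the uniform density. In its $s$-th round, let $q_s$ be the median of $f_{s-1}$. The team meets reference team $\lceil mq_s\rceil$, with outcome
$$y_s=\chi_s\operatorname{sign}(\theta-q_s),$$
where the $\chi_s\in\{\pm1\}$ are independent with mean $\varepsilon$. Set
$$f_s(x)=f_{s-1}(x)\big(1+\varepsilon y_s\operatorname{sign}(x-q_s)\big).$$
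By induction, $y_s$ is a fair coin given the past, and $f_s$ is the posterior density of $\theta$. Fill any leftover rounds with independent fair coins. Then every learner has $\mathbb E\sum_ty_t\hat y_t=0$.

The variable $\ln f_s(\theta)=\sum_{r\le s}\ln(1+\varepsilon\chi_r)$ is a sum of independent terms, each with mean $(\frac12+o(1))\varepsilon^2$ and variance $(1+o(1))\varepsilon^2$. For large $n$ and all $s\le t_0$, its mean is at most $(1-2\beta)\ln m$ and its variance is at most $2\ln m$. Chebyshev's inequality gives
$$\Pr[f_{s-1}(\theta)>m^{1-\beta}]\le\frac2{\beta^2\ln m}.$$
Because $f_{s-1}$ is the conditional density of $\theta$, we also have
$$\Pr\big[\,|\theta-q_s|\le1/m,\ f_{s-1}(\theta)\le m^{1-\beta}\big]\le2m^{-\beta}.$$
So with probability $1-o(1)$, uniformly in $s$, we have $|\theta-q_s|>1/m$. In that case $\sigma$ predicts $\operatorname{sign}(\theta-q_s)$.

Since $\chi_s$ is independent of $\sigma$ and the past, the product of the outcome and the prediction of $\sigma$ has expectation $(1-o(1))\varepsilon$. The expected regret is therefore at least
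$$\tfrac12(1-o(1))(n-m)t_0\varepsilon=(1-o(1))\sqrt{(1-3\beta)\,nT\ln(n)/2}.$$
The random sequence does not depend on the learner's predictions, so some fixed sequence attains this value. Let $\beta\to0$. ∎

### A.4 Useful Lemmas

A random vector with entries in $[K]$ is *pairwise uniform* if every two of its entries are uniform on $[K]^2$. Let $J$ be the $K\times K$ all-ones matrix, and put $\Pi=I-J/K$ and $S=2A-J$. Thus $S(a,b)=1$ if $a\ge b$, and $S(a,b)=-1$ otherwise.

The first lemma is related to the sharpness of the Rademacher–Menshov inequality, which Narayanan (2022) established for random walks with pairwise independent steps. We need a version with random positions and prescribed signs, and construct it directly.

**Lemma 3.** *Let $K\ge9$ and $h=K^2$. There is $g\ge\ln K/(19K)$ with the following property. For every $s\in\{\pm1\}^{K\times h}$, there are jointly distributed $x\in[K]^{K\times h}$ and $\rho\in\mathfrak S_K$ such that $x$ is pairwise uniform and*
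$$\mathbb E\,S(\rho(k),x_{kl})=1/K+g\,s_{kl}\qquad\text{for all }k,l.$$

*Proof.* **The polar factor.** Apply the polar decomposition to $\Pi S\Pi=2\Pi A\Pi$ on the subspace $\mathbf 1^\perp$. This gives a matrix $H$ with
$$H=\Pi H\Pi,\qquad H^\top H=\Pi,\qquad\langle H,S\rangle=2\|\Pi A\Pi\|_*,$$
where $\|\cdot\|_*$ is the nuclear norm. The rows and columns of $H$ sum to zero, and its entries lie in $[-1,1]$. Since $A-\Pi A\Pi$ has rank at most two, $\operatorname{sv}_j(\Pi A\Pi)\ge\operatorname{sv}_{j+2}(A)$. By (1),
$$\langle H,S\rangle\ge\frac{2K}\pi\sum_{j=3}^K\frac1j\ge\frac{2K}\pi\ln\frac K3\ge\frac{K\ln K}\pi.\tag{9}$$

**One row.** Draw $\theta$ uniformly from $[K]$. Independently choose one of three types, with probabilities proportional to $h$, $h$ and $h-1$. Generate $x^+,x^-\in[K]^h$ as follows.

- *Type 1.* Given $\theta$, all entries are independent, with $\Pr[x_l^\pm=b]=(1\pm H_{\theta b})/K$.
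- *Type 2.* The entries of $x^+$ are independent and uniform, and $x^-$ is a uniformly random rearrangement of $x^+$.
- *Type 3.* The vectors $x^+$ and $x^-$ are independent, and each is uniform among the vectors containing every value exactly $K$ times.

Types 2 and 3 do not use $\theta$. Given the type, any two distinct entries have a joint law of the form $K^{-2}+\lambda\,\Pi_{ab}/K$, with these values of $\lambda$:

| | Type 1 | Type 2 | Type 3 |
|---|---|---|---|
| same superscript | $1/h$ | $0$ | $-1/(h-1)$ |
| different superscripts | $-1/h$ | $1/h$ | $0$ |

For Type 1 this follows from $H^\top H=\Pi$ and $h=K^2$. For Type 2, a given entry of $x^-$ is the copy of a given entry of $x^+$ with probability $1/h$. Type 3 is sampling without replacement. Both rows of the table average to zero under the type probabilities, so $(x^+,x^-)$ is pairwise uniform. Moreover,
$$\Pr[x^\pm_l=b\mid\theta]=\frac{1\pm\alpha H_{\theta b}}K,\qquad\alpha=\frac h{3h-1}\ge\frac13.\tag{10}$$

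**All rows.** Take $K$ independent copies $(\theta_k,x_k^+,x_k^-)$. Let $x_{kl}$ be the $l$-th entry of $x_k^+$ if $s_{kl}=1$, and of $x_k^-$ otherwise. Then $x$ is pairwise uniform.

Given $\theta_1,\dots,\theta_K$, and independently of everything else, draw $\rho$ uniformly among the permutations maximizing $|\{k:\rho(k)=\theta_k\}|$. This maximum is the number of distinct values among the $\theta_k$. By symmetry in $k$,
$$\Pr[\rho(k)=\theta_k]=q:=1-(1-1/K)^K\ge1-1/e.$$
The law of $(\theta_k,\rho(k))$ is invariant under relabeling $[K]$. It therefore equals $K^{-2}+\kappa\,\Pi_{\theta a}/K$, with $\kappa=(q-1/K)/(1-1/K)\ge1/2$. Combining this with (10) gives
$$\Pr[\rho(k)=a,\ x_{kl}=b]=\frac{1+s_{kl}\,\kappa\alpha H_{ab}}{K^2}.$$
The entries of $S$ sum to $K$. The claim thus holds with $g=\kappa\alpha\langle H,S\rangle/K^2$, which by (9) is at least $\ln K/(6\pi K)\ge\ln K/(19K)$. ∎

A *constraint* is a tuple of $D\ge3$ distinct variables from $[m]$. For a set $F$ of constraints, let $N(F)$ be the set of their variables. Define the *overlap* of $F$ as $\operatorname{ov}(F)=D|F|-|N(F)|$.

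**Lemma 4.** *Let $r\ge1$ and $m\ge(2e)^{17}D^{18}r$. There are $m$ constraints such that $\operatorname{ov}(F)\le\frac98|F|$ whenever $|F|\le r$.*

*Proof.* Choose the constraints independently and uniformly. Fix a set of $a\le r$ of them and reveal its $Da$ entries in order. Each entry repeats an earlier variable with conditional probability at most $Da/(m-D)\le2Da/m$. With $k=\lfloor9a/8\rfloor+1$, the probability of at least $k$ repeats is at most
$$\binom{Da}k\Big(\frac{2Da}m\Big)^k\le\Big(\frac{2eD^2a}m\Big)^{9a/8}.$$
There are at most $(em/a)^a$ such sets. The total failure probability is therefore at most
$$\sum_{a=1}^r\Big[e\,(2eD^2)^{9/8}(a/m)^{1/8}\Big]^a\le\sum_{a=1}^r2^{-a}<1.\qquad∎$$

The next lemma is a version of the main theorem of Kothari et al. (2017), which builds on Benabbas et al. (2012) and Barak et al. (2015). We need exact marginals and control of the dependence on $D$, so we include a proof. It uses a predimension function in the manner of Hrushovski (1993).

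Call a function on $[K]^m$ *basic* if it depends only on one variable, or only on the variables of one constraint.

**Lemma 5.** *Consider a nonempty family of constraints with $\operatorname{ov}(F)\le\frac98|F|$ whenever $|F|\le12d$. Let each constraint $f$ carry a pairwise uniform distribution $\mu_f$ on its variables. Then there is a linear functional $\tilde{\mathbb E}$ on the functions $[K]^m\to\mathbb R$ such that:*

*(a) $\tilde{\mathbb E}[p]=\mathbb E_{\mu_f}[p]$ if $p$ depends only on the variables of $f$. In particular, $\tilde{\mathbb E}[1]=1$.*

*(b) $\tilde{\mathbb E}[p^2]\ge0$ if $p$ is a linear combination of products of at most $d$ basic functions.*

*Proof.* Let $\varphi_f$ be the density of $\mu_f$ with respect to the uniform distribution, and write $\mathbb E_0$ for the uniform average over $[K]^m$. Define
$$\tilde{\mathbb E}[p]=\sum_{|B|\le8d}\mathbb E_0\Big[p\prod_{f\in B}(\varphi_f-1)\Big],\tag{11}$$
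where $B$ ranges over sets of constraints.

**Step 1: Local formula.** A *patch* is a pair $P=(W,F)$ of a set of variables and a set of constraints with $N(F)\subseteq W$. Unions, intersections and inclusions of patches are taken componentwise. Call $P$ *good* if $|F|\le8d$ and the following holds: every nonempty set $B$ of at most $8d$ constraints outside $F$ contains some $f$ with at most two variables in $W\cup N(B\setminus\{f\})$.

If $P$ is good and $p$ depends only on $x_W$, then
$$\tilde{\mathbb E}[p]=\mathbb E_0\Big[p\prod_{f\in F}\varphi_f\Big].\tag{12}$$
To see this, take a term of (11) with $B\not\subseteq F$ and apply goodness to $B\setminus F$. All but at most two variables of the resulting $f$ occur in no other factor. Averaging $\varphi_f-1$ over these variables gives zero, by pairwise uniformity. The remaining terms are those with $B\subseteq F$, and they sum to (12).

**Step 2: Proof of (a).** By (12), it suffices to show that $(N(\{f_0\}),\{f_0\})$ is good for each constraint $f_0$. Suppose that $B$ violates the condition. Then each member of $B$ has at least three variables that also occur in another member of $B\cup\{f_0\}$.

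In any set of constraints, the variables occurring more than once have a total number of occurrences at most twice the overlap. If $f_0$ shares no variable with $B$, this gives $3|B|\le\frac94|B|$, which is impossible. Otherwise it gives $3|B|+1\le\frac94(|B|+1)$, so $|B|=1$. But then two constraints have overlap at least $3>\frac94$, which is also impossible.

**Step 3: Closed patches.** Define
$$\Delta(W,F)=|W|-(D-\tfrac32)|F|.$$
Then $\Delta(P\cup Q)+\Delta(P\cap Q)=\Delta(P)+\Delta(Q)$. The overlap assumption gives
$$\Delta(W,F)\ge\tfrac38|F|\qquad\text{if }|F|\le12d.\tag{13}$$
Call $P$ *closed* if $\Delta(Q)>\Delta(P)$ for every patch $Q\supsetneq P$ with at most $8d$ additional constraints. Let $\mathcal P$ be the family of closed patches with at most $4d$ constraints. It has three properties.

*(i) Every product of at most $d$ basic functions depends only on the variables of some $P\in\mathcal P$.* The product is supported on a patch with $a\le d$ constraints and at most $d-a$ further variables. This patch has $\Delta\le3d/2$. While the current patch is not closed, replace it by a strictly larger patch with at most $8d$ additional constraints and no larger value of $\Delta$. If there were at most $4d$ constraints before such a step, there are at most $12d$ after it, and then at most $4d$ by (13). The process thus ends in $\mathcal P$.

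*(ii) If $P,P'\in\mathcal P$, then $P\cap P'\in\mathcal P$.* Let $Q\supsetneq P\cap P'$ have at most $8d$ additional constraints, and put $Q_1=Q\cap P$. By closedness of $P$ and $P'$,
$$\Delta(Q)-\Delta(Q_1)=\Delta(Q\cup P)-\Delta(P)\ge0,$$
$$\Delta(Q_1)-\Delta(P\cap P')=\Delta(Q_1\cup P')-\Delta(P')\ge0.$$
Equality in both would force $Q\subseteq P$ and $Q_1\subseteq P'$, hence $Q\subseteq P\cap P'$. So $\Delta(Q)>\Delta(P\cap P')$.

*(iii) If $P=(W,F)$ and $P'=(W',F')$ lie in $\mathcal P$, then $P\cup P'$ is good.* The union has at most $8d$ constraints. Let $B$ be a nonempty set of at most $8d$ other constraints, and let $\deg(v)$ count the members of $B$ containing $v$. Closedness of $P$ gives $|N(B)\setminus W|>(D-\frac32)|B|$, and the same holds for $W'$. Since $\sum_v\deg(v)=D|B|$, adding the two inequalities gives
$$\sum_{v\in N(B)}\big(2\deg(v)-\mathbf 1[v\notin W]-\mathbf 1[v\notin W']\big)<3|B|.$$
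Every summand is nonnegative. It is at least $\deg(v)$ if $v\in W\cup W'$ or $\deg(v)\ge2$. Hence some member of $B$ contains at most two such variables.

**Step 4: Proof of (b).** For $P=(W,F)\in\mathcal P$, let $\mathcal L_P$ be the space of functions of $x_W$. By (iii) with $P'=P$ and by (12), $\tilde{\mathbb E}$ is a true expectation on $\mathcal L_P$. Define
$$\mathcal H_P=\{p\in\mathcal L_P:\ \tilde{\mathbb E}[pq]=0\text{ for all }q\in\mathcal L_Q\text{ with }Q\in\mathcal P,\ Q\subsetneq P\}.$$
Orthogonal projection within $\mathcal L_P$, together with induction on inclusion, shows that $\mathcal L_P$ is the sum of the spaces $\mathcal H_Q$ over $Q\in\mathcal P$ with $Q\subseteq P$.

Now let $P\ne P'$ lie in $\mathcal P$, and take $p\in\mathcal H_P$ and $p'\in\mathcal H_{P'}$. We may assume that $P\cap P'\subsetneq P$. By (iii) and (12), $\tilde{\mathbb E}$ is a true expectation on functions of $x_{W\cup W'}$. Its density is a function of $x_W$ times a function of $x_{W'}$. Thus $x_W$ and $x_{W'}$ are conditionally independent given $x_{W\cap W'}$. By (ii), $p$ is orthogonal to every function of $x_{W\cap W'}$, so its conditional mean is zero almost surely. Therefore $\tilde{\mathbb E}[pp']=0$.

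By (i), any $p$ as in (b) can be written as $\sum_Pp_P$ with $p_P\in\mathcal H_P$. Hence $\tilde{\mathbb E}[p^2]=\sum_P\tilde{\mathbb E}[p_P^2]\ge0$. ∎

### A.5 Proof of Theorem 3

Put $m=\lfloor n/(2K)\rfloor$, $h=K^2$ and $D=K^3$. Since $K\ge9$,
$$m\ge\frac n{4K}\ge12d\,K^{71}\ge(2e)^{17}D^{18}\cdot12d .$$
Take $m$ constraints from Lemma 4 with $r=12d$. Index the variables of constraint $f$ as $v_{fkl}$, with $k\in[K]$ and $l\in[h]$.

**Teams and pairs.** Each variable $v$ receives $K$ teams $(v,0),\dots,(v,K-1)$. Each constraint $f$ receives $K$ teams $(f,1),\dots,(f,K)$. This uses $2mK\le n$ teams. Let $E$ consist of the pairs
$$e_{fkl}=\big((f,k),\,(v_{fkl},0)\big).$$
These pairs are distinct, so $|E|=mK^3$ lies between $nK^2/4$ and $nK^2/2$.

**Rankings.** Split the first $2mK$ ranks into $K$ consecutive tiers of size $2m$. In each tier, reserve the lower $m$ ranks for the variables and the upper $m$ for the constraints, one rank each. An assignment $x\in[K]^m$ and permutations $\rho_f\in\mathfrak S_K$ determine a ranking $\sigma$:

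- Team $(v,k)$ takes the rank reserved for $v$ in tier $x_v+k$, counted modulo $K$.
- Team $(f,k)$ takes the rank reserved for $f$ in tier $\rho_f(k)$.
- Any unused teams take the remaining ranks in a fixed order.

This is always a permutation, and
$$M_\sigma(e_{fkl})=S\big(\rho_f(k),\,x_{v_{fkl}}\big).\tag{14}$$

**The pseudo-ranking.** Fix $s\in\{\pm1\}^E$. For each $f$, apply Lemma 3 to the signs of the pairs $e_{fkl}$, and let $\mu_f$ be the law of the resulting array. Let $\tilde{\mathbb E}$ be the functional from Lemma 5.

For each $f$, also draw a random table $\Gamma_f:[K]^D\to\mathfrak S_K$. Its entry at a given array is drawn from the conditional law of $\rho$ given that array in Lemma 3, and is arbitrary if the array has probability zero. For fixed tables $\Gamma$, setting $\rho_f=\Gamma_f(x_{N(\{f\})})$ makes the ranking a function $\sigma_\Gamma(x)$.

Every indicator $\mathbf 1[\sigma_\Gamma(x)(i)=j]$ is a basic function of $x$. By Lemma 5, the functional $p\mapsto\tilde{\mathbb E}[p(\sigma_\Gamma(x))]$ is therefore a level-$d$ pseudo-ranking. So is its average over $\Gamma$. Let $M\in\mathcal M_d$ be the matrix of this average.

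The right side of (14) depends only on the variables of $f$. By Lemma 5(a), $M(e_{fkl})$ is thus the expectation computed in Lemma 3, namely $1/K+g\,s_{e_{fkl}}$. ∎

### A.6 Proof of Theorem 4

Take $E$ and $g$ from Theorem 3. Since $T\ge|E|$, we have $r:=\lfloor T/|E|\rfloor\ge T/(2|E|)$. Play each pair of $E$ exactly $r$ times, and fill the remaining rounds with a fixed pair. Let all outcomes be independent fair coins. Every learner then has $\mathbb E\sum_ty_t\hat y_t=0$.

Let $Y_e$ be the sum of the $r$ outcomes for pair $e$. Choose $M\in\mathcal M_d$ from Theorem 3 with $s_e=\operatorname{sign}Y_e$, taking $s_e=1$ in case of a tie. The remaining rounds are independent of $M$, so they contribute zero in expectation. So does the offset $1/K$. Khintchine's inequality gives $\mathbb E|Y_e|\ge\sqrt{r/2}$, and hence
$$R_d(n,T)\ge\frac g2|E|\sqrt{\frac r2}\ge\frac g4\sqrt{|E|\,T}\ge\frac{gK}8\sqrt{nT}\ge\frac{\sqrt{nT}\,\ln K}{152}.$$
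This proves (3).

The upper bound in (4) is Theorem 1. For the lower bound, Theorem 2 gives $R_d\ge R_n=\Omega(\sqrt{nT\ln n})$. Put $c=\min\{1/74,\delta/2\}$ and $K=\lfloor(n/d)^c\rfloor$. If $K<9$, then $\ln(n/d)=O_\delta(1)$ and this bound suffices. Otherwise $n\ge dK^{74}$ and $T\ge nK^2$, so (3) gives $R_d=\Omega_\delta(\sqrt{nT}\ln(n/d))$. The larger of the two lower bounds is at least half their sum. ∎

### A.7 Proof of Corollary 2

The ratio is always at least one, so we may assume that $K=\lfloor(n/d)^{1/74}\rfloor\ge9$. Take $E$ from Theorem 3 and orient its pairs by uniform signs $s_e$. The advantage of a matrix $M$ is then $\sum_es_eM(e)$.

Rankings have VC dimension at most $n-1$ on pairs, because any $n$ pairs contain a cycle and no ranking orients a cycle cyclically. The standard chaining bound for VC classes (Vershynin, 2018, Section 8.3) gives
$$\mathbb E\max_\sigma\sum_es_eM_\sigma(e)=O\big(\sqrt{n|E|}\big).$$
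This maximum is nonnegative, and $\mathbb E|\sum_es_e|\le\sqrt{|E|}$. By Markov's inequality, some $s$ makes both quantities at most three times their expectations. For this $s$, Theorem 3 supplies $M\in\mathcal M_d$ with advantage at least
$$g|E|-\frac{3\sqrt{|E|}}K=\Omega\big(\sqrt{n|E|}\,\ln K\big).$$
The ratio is therefore $\Omega(\ln K)=\Omega(\log(n/d))$. ∎
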